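# LOWER BOUNDS FOR EXACT PENALTY FUNCTIONS WITH DIFFERENTIABLE MULTIPLIERS IN NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han (2014) obtained an exact penalty function for nondegenerate nonlinear semidefinite programs by inserting a differentiable multiplier estimate into the augmented Lagrangian. We study how far this construction reaches, for smooth constraints without auxiliary variables and for local exactness with the correct optimal value. First, we consider smooth estimates that depend on the point and the objective gradient and are exact for every objective. A set has a local description with such an estimate if and only if it is locally diffeomorphic to the product of a subspace and the positive semidefinite cone of a Jordan algebra of symmetric matrices. No constraint qualification is assumed. Second, we minimize $\langle x,y\rangle+\varepsilon\|(x,y)\|^2$ over two second-order cones in $\mathbb R^{d+1}$, $d\ge2$, allowing any description that satisfies Robinson's condition and any differentiable multiplier function. The normalized penalty parameter can stay bounded as $\varepsilon\to0$ exactly when the matrix order $n$ reaches an explicit number, which exceeds $2^{d/2}$. For $n\le e^{(d-2)/16}$, this parameter is at least an absolute constant times $\varepsilon^{-1}(1+\ln n)^{-2}$.

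**Key words:** *nonlinear semidefinite programming, differentiable exact penalty function, constraint nondegeneracy, Jordan algebra, lower bound.*

**Mathematics Subject Classification:** *90C22, 90C26, 90C30*

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, $\mathbb S^n$ the space of real symmetric matrices of order $n$, and $\mathbb S^n_+$ its positive semidefinite cone. We study the problem

$$\min_{x\in\mathbb X}\{f(x):\ h(x)=0,\ g(x)\in\mathbb S^n_+\},\tag{1.1}$$

where $f,h,g$ are $C^\infty$ maps into $\mathbb R$, $\mathbb R^m$ and $\mathbb S^n$. Put $G=(-h,g)$ and $\mathcal K=\{0\}\times\mathbb S^n_+$. For $\lambda=(\mu,Y)$ and $c>0$, the usual augmented Lagrangian is

$$L_c(x,\lambda)=\min_{s\in\mathcal K}\Big\{f(x)-\langle\lambda,G(x)-s\rangle+\frac c2\|G(x)-s\|^2\Big\}.\tag{1.2}$$

Every multiplier function $\lambda(\cdot)$ gives a penalty function $\Phi_c(x):=L_c(x,\lambda(x))$.

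For nonlinear programming, exact penalty functions of this kind go back to Fletcher [12], Glad and Polak [16], and Di Pillo and Grippo [7]. Fukuda, Silva and Fukushima [14] treated second-order cone constraints, and Han [17] treated (1.1), assuming constraint nondegeneracy at all feasible points. Later work on exact merit functions [8, 13] and on polynomial multiplier expressions [18] also rests on nondegeneracy.

For (1.1) this assumption is restrictive. It fails when $g$ is diagonal with two active entries, and when a second-order cone is written with the arrow matrix and its vertex is active. So the theorems of [17] do not cover the two problem classes from which they were developed, and one may ask whether a better multiplier function would. The negative results we know do not decide this. Wachsmuth [27] showed that linear independence is needed for multipliers to be unique for all objectives, which leaves open a smooth choice among many multipliers. Anitescu [1] gave a degenerate example on which augmented Lagrangians with constant multipliers fail.

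This paper gives two answers. The first concerns multiplier functions $\Lambda(x,\nabla f(x))$ that work for every objective, as the one in [17] does. If $\Lambda$ is smooth, then the feasible set has a local description, of no larger order, that is nondegenerate relative to a Jordan algebra of symmetric matrices. Conversely, every such description has a smooth $\Lambda$ (Theorem 3.6). Thus a better formula of this type reaches no feasible set that least squares in a Jordan algebra does not already reach.

The second answer allows the description and the multiplier function to be tailored to a single quadratic problem. We require only Robinson's condition and differentiability of $\lambda$ at the solution. We find the exact matrix order below which the normalized penalty parameter must grow as fast as for the plain quadratic penalty (Theorem 4.2). For two second-order cones in $\mathbb R^{101}$, this order is $2^{52}$. Theorem 4.4 makes the bound uniform in the dimension, up to a logarithmic factor, for orders up to $e^{(d-2)/16}$. The cost is due to differentiability: in the same example, a Lipschitz multiplier function needs only order $202$ (Proposition 4.5).

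All these statements concern penalty functions of the form $\Phi_c$, descriptions in the original variables, and exactness as in Definition 2.1. The proofs draw on the Jordan structure of positive projections [9], the linearization of Euler-like vector fields [6], and dimension bounds for almost anticommuting matrices [20, 25].

Throughout, matrices carry the Frobenius norm, $\|\cdot\|_1$ is the trace norm, and linear maps carry the operator norm. We write $X=X_+-X_-$ for the decomposition of $X\in\mathbb S^n$ into its positive and negative parts. The symbols $\mathcal J$, $\Pi$ and $\mathcal T$ denote the Jacobian, the metric projection and the Bouligand tangent cone. A convex cone $C$ has dual cone $C^*$ and lineality space $\operatorname{lin}C$. It is proper if it is closed and pointed and has interior points.

Section 2 introduces multiplier estimates and proves a sufficient condition for exactness. Section 3 characterizes the feasible sets. Section 4 proves the bounds on the penalty parameter, and Section 5 concludes.

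## 2 Multiplier Estimates

A *description of order $n$* of a set $F\subseteq\mathbb X$ near $\bar x\in F$ is a pair $(h,g)$ as in (1.1), defined on an open neighborhood $\mathcal U$ of $\bar x$, with $F\cap\mathcal U=G^{-1}(\mathcal K)$. The number of equations is arbitrary. Order $0$ means that $g$ is absent.

Let $x$ be feasible, and let the columns of $P$ be an orthonormal basis of $\ker g(x)$. The cone $T(x):=\mathcal T_{\mathcal K}(G(x))$ and its dual are

$$T(x)=\{0\}\times\{H:P^THP\succeq0\},\qquad T(x)^*=\mathbb R^m\times\{PZP^T:Z\succeq0\}.\tag{2.1}$$

The KKT multipliers for the gradient $v$, and the gradients that have multipliers, form the sets

$$\mathcal M(x,v):=\{\lambda\in T(x)^*:\mathcal JG(x)^*\lambda=v\},\qquad N(x):=\mathcal JG(x)^*T(x)^*.$$

Robinson's condition at $x$ is equivalent to $\mathcal M(x,0)=\{0\}$. It implies $\nabla f(x)\in N(x)$ when $x$ is a local minimizer, and it gives the local error bound $\operatorname{dist}(\cdot,F)\le\gamma\operatorname{dist}(G(\cdot),\mathcal K)$ for some $\gamma>0$; see [4].

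**Definition 2.1.** The function $\Phi_c$ is *exact at* a feasible point $x^*$ if $\Phi_c(x)\ge f(x^*)$ for all $x$ near $x^*$. A *multiplier estimate* is a continuous map $\Lambda:\mathcal U\times\mathbb X\to\mathbb R^m\times\mathbb S^n$. It is *exact* if, for every $f$ and every local minimizer $x^*\in\mathcal U$ of (1.1), the choice $\lambda(x)=\Lambda(x,\nabla f(x))$ makes $\Phi_c$ exact at $x^*$ for some $c>0$.

By (1.2), $\Phi_c\le f$ on the feasible set. So exactness says that $x^*$ is a local minimizer of $\Phi_c$ with value $f(x^*)$. This is a local version of the properties in Definition 3.1 and Lemma 3.4 of [17].

**Lemma 2.2.** *If $\Phi_c$ is exact at $x^*$ and $\lambda(\cdot)$ is continuous at $x^*$, then $\lambda(x^*)\in\mathcal M(x^*,\nabla f(x^*))$.*

*Proof.* In (1.2), take $x=x^*$ and $s=G(x^*)+t(s'-G(x^*))$ with $s'\in\mathcal K$. Letting $t\downarrow0$ gives $\langle\lambda(x^*),s'-G(x^*)\rangle\ge0$, so $\lambda(x^*)\in T(x^*)^*$. Next take $x=x^*+tw$ and $s=G(x^*)$. This gives $\langle\nabla f(x^*)-\mathcal JG(x^*)^*\lambda(x^*),w\rangle\ge0$ for every $w$. □

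A *Jordan subalgebra* of $\mathbb S^n$ is a subspace $\mathbb V$ that contains $I$ and the squares of its elements. Put $\mathbb V_+=\mathbb V\cap\mathbb S^n_+$. If $X\in\mathbb V$, then all polynomials in $X$ lie in $\mathbb V$, and hence so do $X_+$ and $X_-$. Therefore $\mathbb V_+$ is self-dual in $\mathbb V$, and

$$\Pi_{\mathbb V}(\mathbb S^n_+)=\mathbb V_+.\tag{2.2}$$

**Definition 2.3.** A description is *$\mathbb V$-nondegenerate* at $\bar x$ if $g$ takes its values in the Jordan subalgebra $\mathbb V$, and the only $\lambda=(\mu,Y)\in\mathbb R^m\times\mathbb V$ with $\mathcal JG(\bar x)^*\lambda=0$ and $g(\bar x)Y=0$ is zero.

For $\mathbb V=\mathbb S^n$ this is constraint nondegeneracy. For the diagonal matrices it is linear independence of the active gradients. Under this condition, for $x$ near $\bar x$, the formula

$$\sigma_xv:=\operatorname*{argmin}_{\lambda=(\mu,Y)\in\mathbb R^m\times\mathbb V}\ \|v-\mathcal JG(x)^*\lambda\|^2+\|g(x)Y\|^2\tag{2.3}$$

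defines a linear map $\sigma_x$ that is $C^\infty$ in $x$. It is a local form of the estimates of [16, 17], restricted to $\mathbb V$. We give a direct proof of its exactness.

**Proposition 2.4.** *If a description is $\mathbb V$-nondegenerate at $\bar x$, then $\Lambda(x,v)=\sigma_xv$ is an exact estimate on a neighborhood of $\bar x$.*

*Proof.* Let $x$ be feasible and near $\bar x$, and let $(\mu,Y)\in\mathcal M(x,v)$. Since $g$ takes values in $\mathbb V$, (2.2) gives $(\mu,\Pi_{\mathbb V}Y)\in\mathcal M(x,v)$. This pair makes the objective in (2.3) zero, so it equals $\sigma_xv$. Hence $\sigma_xv\in\mathcal M(x,v)$ for all $v\in N(x)$. For $v=0$ we get $\mu=0$ and $\operatorname{tr}Y=\operatorname{tr}\Pi_{\mathbb V}Y=0$, so Robinson's condition holds at $x$.

Now let $x^*$ be a local minimizer, let $x$ be any point near $x^*$, and let $c$ be large. The constants below do not depend on $c$. The minimum in (1.2) is attained at $s=\Pi_{\mathcal K}(G(x)-\lambda(x)/c)$. The residual $r=G(x)-s$ is small, because $\|r\|\le\operatorname{dist}(G(x),\mathcal K)+\|\lambda(x)\|/c$.

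Let $y$ be a nearest feasible point to $p=x-\sigma_x^*r$, and put $\delta=\|y-p\|$. If $\delta>0$, then $v=(y-p)/\delta$ lies in $N(y)$, so $\zeta=\sigma_yv\in\mathcal M(y,v)$. Since $\langle\zeta,G(y)\rangle=0$,

$$\delta=\langle v,y-x\rangle+\langle\sigma_xv,r\rangle=-\langle\zeta,G(x)-r\rangle+O(\|x-y\|^2+\|x-y\|\|r\|).$$

Here $\langle\zeta,G(x)-r\rangle=\langle\zeta,s\rangle\ge0$ and $\|x-y\|\le\delta+O(\|r\|)$. Thus $\delta=O(\delta^2+\|r\|^2)$, and so $\delta=O(\|r\|^2)$ because $\delta$ is small. It follows that

$$f(x^*)\le f(y)=f(x)-\langle\lambda(x),r\rangle+O(\|r\|^2)\le\Phi_c(x)$$

when $c$ is large enough. □

## 3 Feasible Sets with an Exact Penalty Function

In this section we prove a converse of Proposition 2.4. We first introduce the number that governs the order of a description.

**Definition 3.1.** For a closed convex cone $C$, let $\nu(C)$ be the least $n\ge0$ such that $C$ is linearly isomorphic to $\mathbb R^k\times\mathbb V_+$ for some $k\ge0$ and some Jordan subalgebra $\mathbb V\subseteq\mathbb S^n$. If there is no such $n$, put $\nu(C)=\infty$.

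The next lemma is a finite-dimensional form of the theorem of Effros and Størmer [9]; see [22] for its use in semidefinite programming and [3] for retracts of cones. We include the proof to keep track of the order.

**Lemma 3.2.** *Let $C$ be a closed convex cone and let $D$ be linearly isomorphic to $\mathbb R^l\times\mathbb S^q_+$. Suppose that linear maps $A,R$ satisfy $AC\subseteq D$, $RD\subseteq C$, and $RAx-x\in\operatorname{lin}C$ for all $x\in C$. Then $\nu(C)\le q$.*

*Moreover, if $C$ is proper, $\nu(C)<\infty$ and $e\in\operatorname{int}C$, then an isomorphism of $C$ onto some $\mathbb V_+\subseteq\mathbb S^{\nu(C)}$ can be chosen to map $e$ to $I$.*

*Proof.* Both maps preserve spans and lineality spaces. Passing to quotients, we may assume that $C$ is proper, $D=\mathbb S^q_+$, and $RA$ is the identity. The case $C=\{0\}$ is trivial. Otherwise choose such maps with $q$ minimal, and fix $e\in\operatorname{int}C$ and $e'\in\operatorname{int}C^*$.

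For each $x$ we have $-tAe\preceq Ax\preceq tAe$ for some $t$. So the range of the matrix $Ax$ lies in that of $Ae$. Likewise, the range of each $R^*v$ lies in that of $R^*e'\succeq0$. Let the columns of $Q$ be an orthonormal basis of either of these two ranges. Then $x\mapsto Q^T(Ax)Q$ and $Z\mapsto R(QZQ^T)$ again satisfy the hypotheses. By minimality, $Ae$ and $R^*e'$ are positive definite. After a congruence, $Ae=I$.

The map $\mathcal P=AR$ preserves $\mathbb S^q_+$ and fixes the image $\mathbb V$ of $A$ pointwise. Let $X\in\mathbb V$ have the spectral decomposition $\sum_it_iE_i$. Then

$$\begin{pmatrix}I&X\\X&\mathcal P(X^2)\end{pmatrix}=\sum_i\begin{pmatrix}1&t_i\\t_i&t_i^2\end{pmatrix}\otimes\mathcal P(E_i)\succeq0,$$

so $Z:=\mathcal P(X^2)-X^2\succeq0$; this is Kadison's inequality. Since $RZ=0$, we have $\langle R^*e',Z\rangle=0$, and hence $Z=0$. Thus $\mathbb V$ is a Jordan subalgebra. Also $AC=\mathbb V_+$, because $Ax\succeq0$ implies $x=RAx\in C$.

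For the last assertion, (2.2) shows that the hypotheses hold with $q=\nu(C)$. This is then the minimal $q$, and $e$ was arbitrary. □

Let $\mathbb L^{d+1}=\{(x_0,u)\in\mathbb R\times\mathbb R^d:x_0\ge\|u\|\}$, where $d\ge2$.

**Lemma 3.3.** *The following statements hold.*

(a) *If $K$ is a proper cone, then $\nu(K\times K^*)=2\nu(K)$.*

(b) *The number $\nu_d:=\nu(\mathbb L^{d+1})$ equals $2^{\lfloor d/2\rfloor}$ if $d\equiv0,1,2\pmod 8$, and $2^{\lfloor d/2\rfloor+1}$ otherwise.*

(c) *A polyhedral cone has finite $\nu$ if and only if it is isomorphic to some $\mathbb R^k\times\mathbb R^l_+$.*

*Proof.* Let $A$ map a proper cone $C$ isomorphically onto $\mathbb V_+$, with $Ae=I$. Suppose that $e=a+b$ with $a,b\in C$, and that no nonzero $w\in C$ has both $a-w\in C$ and $b-w\in C$. Then $E=Aa$ is a projection, because $E-E^2\in\mathbb V_+$ lies below both $E$ and $I-E$.

(a) Self-duality of $\mathbb V_+$ gives $\nu(K^*)=\nu(K)$, and block diagonal matrices give $\nu(K\times K^*)\le2\nu(K)$. For the reverse inequality, apply the observation to $e=(a_1,0)+(0,b_2)$. The range of every $A(x,0)$ lies in the range of the projection $E=A(a_1,0)$. Compressing to this range and using (2.2), we get $\nu(K)\le\operatorname{rank}E$ from Lemma 3.2. In the same way $\nu(K^*)\le\operatorname{rank}(I-E)$.

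(b) Apply the observation to $(1,0)=\frac12(1,u)+\frac12(1,-u)$ with $\|u\|=1$. It shows that $\Gamma_u=A(0,u)$ satisfies $\Gamma_u^2=I$. The coordinate vectors therefore give $d$ anticommuting symmetric involutions. Conversely, such involutions span, together with $I$, a Jordan subalgebra whose cone is $\mathbb L^{d+1}$. By the Hurwitz–Radon theorem, the least order of $d$ anticommuting real symmetric involutions is the stated number; see [11].

(c) The cone $\mathbb V_+$ is symmetric. It is thus a product of irreducible symmetric cones, each of which is a half-line or has infinitely many extreme rays [10]. The converse follows by using diagonal matrices. □

We now derive the consequences of an exact estimate. No constraint qualification is assumed.

**Proposition 3.4.** *If a description of $F$ near $\bar x$ has an exact $C^1$ estimate $\Lambda$, then*

$$\mathcal T_F(\bar x)=\{w:\mathcal JG(\bar x)w\in T(\bar x)\}\qquad\text{and}\qquad\nu(\mathcal T_F(\bar x))\le\dim\ker g(\bar x).$$

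*Proof.* Write $A=\mathcal JG(\bar x)$ and $C=\{w:Aw\in T(\bar x)\}$, so that $C=N(\bar x)^*$. For $p$ near $\bar x$, Lemma 2.2 with $f=\frac12\|\cdot-p\|^2$ gives

$$x-p\in N(x)\quad\text{whenever $x$ is a nearest point of $F$ to $p$}.\tag{3.1}$$

Next let $x$ be feasible and $\lambda\in\mathcal M(x,v)$. For feasible $y$ near $x$,

$$\langle v,y-x\rangle=\langle\lambda,G(y)\rangle+O(\|y-x\|^2)\ge-\beta\|y-x\|^2$$

with some $\beta$. So $x$ is a local minimizer of $\langle v,\cdot-x\rangle+\beta\|\cdot-x\|^2$ on $F$. Lemma 2.2 yields

$$\Lambda(x,v)\in\mathcal M(x,v)\quad\text{for all }v\in N(x).\tag{3.2}$$

In (3.1), suppose that $\delta=\|x-p\|>0$, and put $\lambda=\Lambda(x,(x-p)/\delta)$. These multipliers are bounded by continuity, and

$$\delta=-\langle\lambda,\mathcal JG(x)(p-x)\rangle=-\langle\lambda,G(p)\rangle+O(\delta^2)\le\|\lambda\|\operatorname{dist}(G(p),\mathcal K)+O(\delta^2).$$

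Hence $\operatorname{dist}(p,F)=O(\operatorname{dist}(G(p),\mathcal K))$. Taking $p=\bar x+tw$ shows that $C\subseteq\mathcal T_F(\bar x)$. The opposite inclusion always holds.

Let $\sigma_x$ now denote the derivative of $\Lambda(x,\cdot)$ at $0$. Apply (3.2) to $tv$ and differentiate at $t=0^+$. For feasible $x$ and $v\in N(x)$, the pair $\sigma_xv=(\mu,Y)$ satisfies

$$\mathcal JG(x)^*\sigma_xv=v,\qquad Yg(x)=0.\tag{3.3}$$

Put $\lambda_0=\Lambda(\bar x,0)$ and $D=T(\bar x)\cap\lambda_0^\perp$. By (2.1), $D$ is isomorphic to $\mathbb R^l\times\mathbb S^q_+$ with $q\le\dim\ker g(\bar x)$. Since $A^*\lambda_0=0$, we have $AC\subseteq D$. For $\tau\in D$ and $v\in N(\bar x)$,

$$\langle\sigma_{\bar x}v,\tau\rangle=\lim_{t\downarrow0}t^{-1}\langle\Lambda(\bar x,tv),\tau\rangle\ge0,$$

so $\sigma_{\bar x}^*D\subseteq C$. Finally, (3.3) gives $\sigma_{\bar x}^*Aw-w\in N(\bar x)^\perp=\operatorname{lin}C$. Lemma 3.2 completes the proof. □

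With one more derivative, the estimate also straightens the feasible set. We build from it a vector field tangent to $F$ and linearize this field as in [6]. The distance estimate at the end is in the spirit of Bony's invariance theorem [5].

**Proposition 3.5.** *If a description of $F$ near $\bar x$ has an exact $C^{r+1}$ estimate, $1\le r\le\infty$, then there is a local $C^r$ diffeomorphism $\phi$ of $\mathbb X$ with $\phi(0)=\bar x$ such that, for small $z$,*

$$\phi(z)\in F\iff z\in\mathcal T_F(\bar x).$$

*Proof.* Assume $\bar x=0$. Take $P$ as in (2.1) at $0$, and keep the maps $\sigma_x$ of (3.3), which are $C^r$ in $x$. With $\dagger$ denoting the pseudoinverse, define

$$H(x)=\tfrac12\big(PP^T+g(0)^\dagger\,\mathcal Jg(0)x\big),\qquad W(x)=\big(-h(x),\ g(x)H(x)+H(x)^Tg(x)\big).$$

From $g(0)P=0$ and $g(0)g(0)^\dagger=I-PP^T$ we get $W(0)=0$ and $\mathcal JW(0)=\mathcal JG(0)$. So $\Delta(x)=\mathcal JG(x)x-W(x)$ vanishes at $0$ together with its Jacobian. Set

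$$\xi(x)=x-\sigma_x^*\Delta(x).$$

Then $\mathcal J\xi(x)$ differs from the identity by $O(\|x\|)$. For feasible $x$ and $v\in N(x)$, (3.3) gives

$$\langle v,\xi(x)\rangle=\langle\sigma_xv,W(x)\rangle=0.\tag{3.4}$$

By Taylor's formula, $V(t,z)=-t^{-2}\sigma_{tz}^*\Delta(tz)$ extends to a $C^r$ map across $t=0$, and $V(t,z)=O(\|z\|^2)$. For small $z$, the solution $\phi_t(z)$ of $\dot\phi_t=V(t,\phi_t)$, $\phi_0=z$, therefore exists on $[0,1]$. The map $\phi=\phi_1$ is a local $C^r$ diffeomorphism fixing $0$. The curve $x(t)=t\phi_t(z)$ satisfies $t\dot x=\xi(x)$ and $\|x(t)\|=O(t)$.

The function $\omega(t)=t^{-2}\operatorname{dist}(x(t),F)^2$ is locally Lipschitz on $(0,1]$. Let $t\in(0,1)$ be a point of differentiability, and let $y$ be a nearest point of $F$ to $x=x(t)$. We have $\omega(s)\le s^{-2}\|x(s)-y\|^2$, with equality at $s=t$, so the two derivatives agree there. By (3.1) and (3.4), $\langle x-y,\xi(y)\rangle=0$. Hence

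$$\omega'(t)=2t^{-3}\big\langle x-y,\ (\xi(x)-x)-(\xi(y)-y)\big\rangle.$$

Both $x$ and $y$ lie in a ball of radius $O(t)$, on which $\xi-\mathrm{id}$ has Lipschitz constant $O(t)$. Thus $|\omega'|\le\beta\omega$ for a constant $\beta$, and

$$e^{-\beta}\omega(1)\le\omega(t)\le e^\beta\omega(1),\qquad0<t\le1.$$

So $\phi(z)\in F$ if and only if $\liminf_{t\downarrow0}\omega(t)=0$. Since $\phi_t(z)\to z$, the latter condition means that $z\in\mathcal T_F(0)$. □

We can now state the first main result.

**Theorem 3.6.** *For $\bar x\in F\subseteq\mathbb X$ and $n\ge0$, the following are equivalent.*

(a) *Near $\bar x$, $F$ has a description of order at most $n$ with an exact $C^\infty$ estimate.*

(b) *A local $C^\infty$ diffeomorphism of $\mathbb X$ that takes $0$ to $\bar x$ maps some closed convex cone $C$ with $\nu(C)\le n$ locally onto $F$.*

(c) *Near $\bar x$, $F$ has a description of order at most $n$ that is $\mathbb V$-nondegenerate at $\bar x$ for some Jordan subalgebra $\mathbb V$.*

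*Proof.* Propositions 3.4 and 3.5 show that (a) implies (b), and Proposition 2.4 shows that (c) implies (a). Assume (b), with diffeomorphism $\phi$. Choose linear coordinates $\mathbb X\cong\mathbb R^m\times\mathbb R^k\times\mathbb V$ in which $C=\{0\}\times\mathbb R^k\times\mathbb V_+$, where $\mathbb V\subseteq\mathbb S^{\nu(C)}$. Let $h$ and $g$ be the first and last components of $\phi^{-1}$. Then $\mathcal JG(\bar x)$ maps onto $\mathbb R^m\times\mathbb V$, which gives (c). □

Combining Propositions 3.4 and 3.5 with Lemma 3.3 gives the following special cases.

**Corollary 3.7.** (a) *If the constraints of a nonlinear program have an exact $C^\infty$ estimate near $\bar x$, then its feasible set has a local description with linearly independent active gradients.*

(b) *No description of a polytope near a nonsimple vertex has an exact $C^1$ estimate.*

(c) *The least order of a description of $\mathbb L^{d+1}$ near $0$ with an exact $C^1$ estimate is $\nu_d$. In particular, the arrow description has no such estimate when $d\ge4$.*

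## 4 Penalty Parameter of $\Phi_c$

We now allow a multiplier function chosen for one problem, with full knowledge of its solution. Let $K\ne\{0\}$ be a proper cone and let $0\le\varepsilon\le1$. Consider

$$\min\big\{f_\varepsilon(z):=\langle x,y\rangle+\varepsilon\|z\|^2:\ z=(x,y)\in\Omega:=K\times K^*\big\}.\tag{4.1}$$

The origin is a minimizer, and $f_\varepsilon(z)\le\frac32\|z\|^2$ for all $z$.

We call a pair $(G,\lambda)$ *admissible of order $n$* if $G$ is a description of $\Omega$ near $0$ of order $n$, Robinson's condition holds at $0$, and $\lambda(\cdot)$ is differentiable at $0$. Both $G$ and $\lambda$ may depend on $\varepsilon$ and $c$. The KKT multiplier at $0$ is then unique and equal to zero, so strict complementarity fails. For $\varepsilon>0$ the minimizer is unique and the second-order sufficient condition holds.

Replacing $(G,\lambda,c)$ by $(tG,\lambda/t,c/t^2)$ with $t>0$ does not change $\Phi_c$. We therefore use the *normalized penalty parameter*

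$$\hat c:=1+c\,\|\mathcal JG(0)\|^2.$$

The next lemma turns exactness into an approximate form of the hypotheses of Lemma 3.2.

**Lemma 4.1.** *Fix $e\in\operatorname{int}\Omega$. Suppose that $\Phi_c$ is exact at $0$ for (4.1) with an admissible pair of order $n$, and put $\eta=\sqrt{\varepsilon\hat c}$. Then there are $q\le n$ and linear maps $B,R:\mathbb X\to\mathbb S^q$ such that $B\Omega\subseteq\mathbb S^q_+$, $Be=I$, and*

$$\operatorname{tr}(Rv)_-\le\beta\eta\|v\|,\qquad\|B^*Rv-v\|\le\beta\eta\|v\|\qquad\forall v\in\Omega^*.\tag{4.2}$$

*The constant $\beta$ depends only on $K$ and $e$. It is absolute if $K=K^*$ and $\|e\|\le2$.*

*Proof.* By Lemma 2.2 and Robinson's condition, $\lambda(0)=0$. Put $A=\mathcal JG(0)$, $\sigma=\mathcal J\lambda(0)$ and $T=T(0)$. Then $A\Omega\subseteq T$, and so $\mathcal Jh(0)=0$.

For $\tau\in T$, choose $s_t=G(0)+t\tau+o(t)$ in $\mathcal K$. Use $s_t$ in (1.2) at the point $tw$, divide by $t^2$, and let $t\downarrow0$. Exactness gives

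$$f_\varepsilon(w)-\langle\sigma w,Aw-\tau\rangle+\frac c2\|Aw-\tau\|^2\ge0\qquad\forall w\in\mathbb X,\ \tau\in T.\tag{4.3}$$

Let $\mathcal Z=(K\times\{0\})\cup(\{0\}\times K^*)$ and $z\in\mathcal Z$, so that $f_\varepsilon(z)=\varepsilon\|z\|^2$. Take $w=z$ and $\tau=Az+c^{-1}\Pi_T(-\sigma z)$ in (4.3). By Moreau's decomposition,

$$\operatorname{dist}(\sigma z,T^*)=\|\Pi_T(-\sigma z)\|\le\sqrt{2c\varepsilon}\,\|z\|.\tag{4.4}$$

Next take $w=z+u$ and $\tau=Az$. With $M=\frac32+\|A^*\sigma\|+\frac c2\|A\|^2$, we get

$$\varepsilon\|z\|^2+\langle\nabla f_\varepsilon(z)-A^*\sigma z,u\rangle+M\|u\|^2\ge0\qquad\forall u.$$

Minimizing over $u$ gives

$$\|\nabla f_\varepsilon(z)-A^*\sigma z\|\le2\sqrt{\varepsilon M}\,\|z\|.\tag{4.5}$$

Since $\mathcal Z$ spans $\mathbb X$, (4.5) implies $\|A^*\sigma\|\le\theta(3+2\sqrt M)$, where $\theta$ depends only on $K$. If $K=K^*$, every vector is a sum of four orthogonal elements of $\mathcal Z\cup(-\mathcal Z)$, and $\theta=2$ will do. Substituting into the definition of $M$ gives $M=O(\hat c)$.

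Write $\tilde z=(y,x)$ for $z=(x,y)$, so that $\nabla f_\varepsilon(z)=\tilde z+2\varepsilon z$. If $v\in\Omega^*=K^*\times K$, then $\tilde v$ is a sum of two orthogonal elements of $\mathcal Z$. As $\varepsilon\le\eta$, (4.4) and (4.5) give

$$\operatorname{dist}(\sigma\tilde v,T^*)\le2\sqrt{c\varepsilon}\,\|v\|,\qquad\|A^*\sigma\tilde v-v\|=O(\eta\|v\|).$$

Let $Y_v$ be the matrix component of $\sigma\tilde v$. With $P$ as in (2.1), set $B_0w=P^T(\mathcal Jg(0)w)P$ and $R_0v=P^TY_vP$. Then

$$\operatorname{dist}(\sigma\tilde v,T^*)^2=\|Y_v-P(R_0v)P^T\|^2+\|(R_0v)_-\|^2.$$

Using $\sqrt{c\varepsilon}\,\|A\|\le\eta$, we obtain

$$\|B_0^*R_0v-v\|=O(\eta\|v\|),\qquad\langle B_0e,(R_0v)_-\rangle\le2\eta\|e\|\|v\|.$$

Finally, write $B_0e=WW^T$, where $W$ has full column rank $q$. As in Lemma 3.2, the range of each $B_0w$ lies in that of $W$. So $B_0w=W(Bw)W^T$ for a linear map $B$ with $B\Omega\subseteq\mathbb S^q_+$ and $Be=I$. Put $Rv=W^T(R_0v)W$. Then $B^*R=B_0^*R_0$. Also $Rv\succeq-W^T(R_0v)_-W$, which gives $\operatorname{tr}(Rv)_-\le\langle B_0e,(R_0v)_-\rangle$. This proves (4.2). □

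**Theorem 4.2.** *For problem (4.1), the following statements hold.*

(a) *If $n<2\nu(K)$, there is $\kappa=\kappa(K,n)>0$ such that exactness at $0$ with any admissible pair of order $n$ implies $\varepsilon\hat c\ge\kappa$. In particular, no such pair gives exactness when $\varepsilon=0$.*

(b) *If $n\ge2\nu(K)$, there are a linear description of order $n$ and a number $c$ such that, for every $\varepsilon\in[0,1]$, a linear multiplier function gives an admissible pair with $\Phi_c\ge0$ on all of $\mathbb X$.*

(c) *For each fixed description satisfying Robinson's condition at $0$ and for $\varepsilon>0$, the choice $\lambda\equiv0$ gives exactness with $c=O(1/\varepsilon)$.*

*Proof.* (a) Otherwise Lemma 4.1 gives maps $B_j,R_j$ with $\eta_j\to0$. We may assume that $q$ is the same for all $j$. The $B_j$ are bounded, because $te\pm w\in\Omega$ implies $-tI\preceq B_jw\preceq tI$. For $v\in\Omega^*$,

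$$\operatorname{tr}R_jv=\langle e,B_j^*R_jv\rangle\to\langle e,v\rangle,\qquad\operatorname{tr}(R_jv)_-\to0.$$

Since $\Omega^*$ spans $\mathbb X$, the $R_j$ are bounded too. A limit pair $(B,R)$ satisfies $B\Omega\subseteq\mathbb S^q_+$ and $R^*\mathbb S^q_+\subseteq\Omega$, and $R^*B$ is the identity. Lemmas 3.2 and 3.3(a) give $2\nu(K)\le q\le n$, a contradiction.

(b) By appending a constant identity block, we may assume $n=2\nu(K)$. Let $A:\mathbb X\to\mathbb V\subseteq\mathbb S^n$ be an isomorphism with $A\Omega=\mathbb V_+$. Take $g(z)=Az$ and $Y(z)=(A^{-1})^*\nabla f_\varepsilon(z)\in\mathbb V$. Robinson's condition holds because $I\in\mathbb V$. The minimizer $(Az-Y(z)/c)_+$ in (1.2) lies in $\mathbb V_+$, so it equals $Ap$ for some $p\in\Omega$. Thus $\Phi_c$ is a forward-backward envelope [21]:

$$\Phi_c(z)=f_\varepsilon(z)+\langle\nabla f_\varepsilon(z),p-z\rangle+\frac c2\|A(p-z)\|^2=f_\varepsilon(p)-f_\varepsilon(p-z)+\frac c2\|A(p-z)\|^2.$$

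This is nonnegative for $c=3\|A^{-1}\|^2$.

(c) Put $\delta=\operatorname{dist}(z,\Omega)$. Comparing $z$ with $\Pi_\Omega(z)$ gives $\langle x,y\rangle\ge-\delta\|z\|$. By the error bound, $\Phi_c(z)\ge\varepsilon\|z\|^2-\delta\|z\|+c\delta^2/(2\gamma^2)$ near $0$. This is nonnegative when $2c\varepsilon\ge\gamma^2$. □

For example, let $K$ be the cone over a square, so that $\nu(K)=\infty$. Then (4.1) is a quadratic program with six variables and eight linear inequalities. For $\varepsilon=0$, no admissible pair of any order gives exactness.

### 4.1 Second-order Cone Programming

For $K=\mathbb L^{d+1}$ the critical order is $2\nu_d$. At this order, the map $A$ built from the involutions in Lemma 3.3(b) is a multiple of an isometry, so Theorem 4.2(b) holds with $\hat c=4$. The compactness argument in part (a), however, does not prevent $\kappa$ from being exponentially small in $d$. We now rule this out for orders up to $e^{(d-2)/16}$.

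We need a dimension bound for almost anticommuting matrices. Bounds of this type appear in [20, 25]. The proof below combines a form of Gao's union bound [15] with the idea of a random access code [19]. It uses the following inequality [26, Theorem 4.6.1]: if $O_1,\dots,O_k$ are symmetric involutions of order $N$ and $\chi_1,\dots,\chi_k$ are independent uniform signs, then

$$\mathbb E\,\lambda_{\max}\Big(\sum_i\chi_iO_i\Big)\le\sqrt{2k\ln N}.\tag{4.6}$$

**Lemma 4.3.** *Let $k$ be even, and let $U_1,\dots,U_k,S\in\mathbb S^q$ satisfy $U_i^2=I$, $\|S\|=1$ and*

$$\|U_iS-SU_i\|\le\delta,\qquad\|(U_iU_j+U_jU_i)S\|\le\delta\quad(i\ne j).$$

*If $k\delta^2\le1/16$, then $k\le16\ln q$.*

*Proof.* Let $b$ be uniform on $\{0,1\}^k$. We first show that self-adjoint involutions $\Theta_1,\dots,\Theta_k$ of a Euclidean space satisfy

$$\mathbb E\,\|\Theta_k^{b_k}\cdots\Theta_1^{b_1}x-x\|^2\le\sum_j\|\Theta_jx-x\|^2.\tag{4.7}$$

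Let $Q_j=(\mathrm{id}-\Theta_j)/2$, which is an orthogonal projection. Put $x_0=x$ and $x_j=x_{j-1}-Q_jx_{j-1}$. Then

$$\|x-x_j\|^2=\|Q_jx\|^2+\|x-x_{j-1}\|^2-\|Q_j(x-x_{j-1})\|^2.$$

Summing gives $\sum_j\|Q_j(x-x_{j-1})\|^2\le\sum_j\|Q_jx\|^2$. The left side of (4.7) equals

$$2\langle x,x-x_k\rangle=2\sum_j\langle Q_jx,\ Q_jx-Q_j(x-x_{j-1})\rangle.$$

By the Cauchy–Schwarz inequality this is at most $4\sum_j\|Q_jx\|^2$, which proves (4.7).

On $\mathbb R^{q\times q}$ define the self-adjoint involutions $O_jX=U_jXU_j$. Put $U_b=U_k^{b_k}\cdots U_1^{b_1}$ and $\chi_i=(-1)^{\sum_{j\ne i}b_j}$. Since $k$ is even, $b\mapsto\chi$ is a bijection, so the $\chi_i$ are independent uniform signs.

Apply (4.7) to $x=S$ with $\Theta_j=O_j$. Apply it again to $x=U_iS$, with $\Theta_i=O_i$ and $\Theta_j=-O_j$ for $j\ne i$; here the hypotheses give $\|\Theta_jx-x\|\le2\delta$. We obtain

$$\mathbb E\|U_bSU_b^T-S\|^2\le k\delta^2,\qquad\mathbb E\|\chi_iU_bU_iSU_b^T-U_iS\|^2\le4k\delta^2.$$

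For the unit vector $\psi_b=U_bS$, orthogonal invariance of the norm gives

$$\|\chi_iO_i\psi_b-\psi_b\|=\|\chi_iU_bSU_i-U_iU_bS\|\le\delta+\|\chi_iU_bU_iSU_b^T-U_iS\|+\|U_bSU_b^T-S\|.$$

The mean square of the left side is therefore at most $16k\delta^2\le1$. Hence $\mathbb E\,\chi_i\langle\psi_b,O_i\psi_b\rangle\ge1/2$. Summing over $i$ and using (4.6) with $N=q^2$, we get $k/2\le2\sqrt{k\ln q}$. □

We also use the inequalities of Powers and Størmer [23] and of Araki and Yamagami [2]:

$$\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_1\quad(X,Y\succeq0),\tag{4.8}$$

$$\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|\le\sqrt2\,\|X-Y\|.\tag{4.9}$$

The second extends to rectangular matrices by padding with zeros.

**Theorem 4.4.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $K=\mathbb L^{d+1}$, $0<\varepsilon\le1$ and $1\le n\le e^{(d-2)/16}$. If $\Phi_c$ is exact at $0$ for (4.1) with an admissible pair of order $n$, then*

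$$\hat c\ \ge\ \frac{\kappa_0}{\varepsilon\,(1+\ln n)^2}.$$

*Proof.* All implied constants are absolute. We may assume that $\eta=\sqrt{\varepsilon\hat c}$ is below a small absolute constant, since otherwise there is nothing to prove.

For $\|u\|\le1$, let $\hat u=((1,u),(1,u))\in\Omega=\Omega^*$. Apply Lemma 4.1 with $e=\hat0$, and put

$$\Gamma_u=B((0,u),(0,u)),\qquad\rho_u=\tfrac12(R\hat u)_+.$$

Then $\Gamma_u$ is linear in $u$, and $-I\preceq\Gamma_u\preceq I$. By (4.2), $\operatorname{tr}\rho_0=1+O(\eta)$. We divide all the $\rho_u$ by this number, so that $S=\rho_0^{1/2}$ has norm $1$. For a unit vector $u$, the vectors $\hat u$ and $\widehat{-u}$ are orthogonal and have mean $\hat0$. So (4.2) gives

$$\langle I-\Gamma_u,\rho_u\rangle=O(\eta),\qquad\|\bar\rho_u-\rho_0\|_1=O(\eta),\qquad\text{where }\bar\rho_u=\tfrac12(\rho_u+\rho_{-u}).\tag{4.10}$$

Write $X\approx Y$ if $\|X-Y\|=O(\sqrt\eta)$. Let $U_u=\operatorname{sign}\Gamma_u$, with $\operatorname{sign}0=1$. Since $0\preceq I-\Gamma_u^2\preceq2(I\mp\Gamma_u)$, (4.10) gives $\langle I-\Gamma_u^2,\rho_0\rangle=O(\eta)$. Both $(I-\Gamma_u^2)^2$ and $(U_u-\Gamma_u)^2$ lie below $I-\Gamma_u^2$. Therefore

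$$\Gamma_u^2S\approx S,\qquad U_uS\approx\Gamma_uS.\tag{4.11}$$

Next, $(I\mp U_u)^2\preceq4(I\mp\Gamma_u)$, so (4.10) gives

$$\frac1{\sqrt2}\begin{pmatrix}\rho_u^{1/2}U_u\\ \rho_{-u}^{1/2}U_u\end{pmatrix}\approx\frac1{\sqrt2}\begin{pmatrix}\rho_u^{1/2}\\-\rho_{-u}^{1/2}\end{pmatrix}.$$

By (4.9), $U_u\bar\rho_u^{1/2}U_u\approx\bar\rho_u^{1/2}$. By (4.8), $\bar\rho_u^{1/2}\approx S$. Hence

$$U_uS\approx SU_u.\tag{4.12}$$

Let $U_i,\Gamma_i$ correspond to the coordinate vectors $u_i$ of $\mathbb R^d$. By (4.11) and (4.12),

$$U_iU_jS\approx U_iSU_j\approx\Gamma_iSU_j\approx\Gamma_iU_jS\approx\Gamma_i\Gamma_jS.$$

For $i\ne j$ we have $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=\Gamma_u^2-\Gamma_w^2$, where $u,w=(u_i\pm u_j)/\sqrt2$. So (4.11) gives $(U_iU_j+U_jU_i)S\approx0$.

The matrices $U_i$ and $S$ thus satisfy the displayed hypotheses of Lemma 4.3 with $\delta^2=O(\eta)$. Choose an even $k$ with $16\ln n<k\le16\ln n+2$; then $k\le d$. Since $q\le n$, the lemma forces $k\delta^2>1/16$. Hence $\eta(1+\ln n)$ is bounded below by a positive absolute constant. Squaring proves the theorem. □

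Finally, we show that differentiability cannot be weakened to Lipschitz continuity in these lower bounds. For $v=(v_0,u)$, define

$$\operatorname{Arw}(v)=\begin{pmatrix}v_0&u^T\\u&v_0I\end{pmatrix},\qquad\Psi(v)=\frac12\begin{pmatrix}2v_0-\|u\|&u^T\\u&uu^T/\|u\|\end{pmatrix},$$

where the last block of $\Psi(v)$ is zero if $u=0$. Liftings of this kind appear in [24]. We extend both maps block diagonally to pairs $z=(x,y)$.

**Proposition 4.5.** *Let $K=\mathbb L^{d+1}$, and use the description $g=\operatorname{Arw}$ of order $2d+2$ with the Lipschitz multiplier function $Y(z)=\Psi(\nabla f_\varepsilon(z))$. There is an absolute constant $c$ such that $\Phi_c\ge0$ on $\mathbb X$ for all $\varepsilon\in[0,1]$. In particular, $\hat c=O(d)$.*

*Proof.* The map $\Psi$ has an absolute Lipschitz constant $\ell$. It satisfies $\operatorname{Arw}^*\Psi(v)=v$, and $\Psi(v)\succeq0$ for $v\in\Omega$. By (1.2), every $Z\succeq0$ satisfies

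$$\Phi_c(z)\ge f_\varepsilon(z)-\langle Z,g(z)\rangle-\frac1{2c}\|Z-Y(z)\|^2.$$

Let $p=\Pi_\Omega(z-\nabla f_\varepsilon(z)/3)$ and $v=\nabla f_\varepsilon(z)-3(z-p)$. Then $v\in\Omega$ and $\langle v,p\rangle=0$. Taking $Z=\Psi(v)$ gives

$$\Phi_c(z)\ge f_\varepsilon(p)-f_\varepsilon(p-z)+\Big(3-\frac{9\ell^2}{2c}\Big)\|p-z\|^2.$$

This is nonnegative for $c=3\ell^2$. The last claim follows from $\|\operatorname{Arw}\|^2=d+1$. □

Two other restrictions are also needed. Robinson's condition enters the lower bounds only through $\lambda(0)=0$. Without it, one can append the redundant constraint $\langle x,y\rangle\ge0$ with constant multiplier $1$ and obtain exactness. Auxiliary variables also escape the bounds, since the system $x=\operatorname{Arw}^*Z$, $Z\in\mathbb S^{d+1}_+$ is nondegenerate and projects onto $\mathbb L^{d+1}$.

## 5 Conclusions

We have characterized the sets that can be described locally, in their own variables, so that a smooth multiplier estimate turns the augmented Lagrangian into an exact penalty function. They are the sets with a description that is nondegenerate relative to a Jordan subalgebra. For problem (4.1) over second-order cones, under Robinson's condition, a differentiable multiplier function keeps the normalized penalty parameter bounded as $\varepsilon\to0$ only from the exponential order $2\nu_d$ on. These results do not exclude differentiable exact penalty functions of other forms. We do not know whether the logarithmic factor in Theorem 4.4 can be removed.

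## References

[1] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.* 10 (2000) 1116–1135.

[2] H. Araki and S. Yamagami, An inequality for Hilbert–Schmidt norm, *Comm. Math. Phys.* 81 (1981) 89–96.

[3] G. Aubrun, F. La Piana and A. Müller-Hermes, Factorization through Lorentz cones, arXiv:2606.27825, 2026.

[4] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* 19 (1969) 277–304.

[6] H. Bursztyn, H. Lima and E. Meinrenken, Splitting theorems for Poisson and related structures, *J. Reine Angew. Math.* 754 (2019) 281–312.

[7] G. Di Pillo and L. Grippo, Exact penalty functions in constrained optimization, *SIAM J. Control Optim.* 27 (1989) 1333–1360.

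[8] M.V. Dolgopolik, A unified approach to the global exactness of penalty and augmented Lagrangian functions, I and II, arXiv:1709.07073 and arXiv:1710.01961.

[9] E.G. Effros and E. Størmer, Positive projections and Jordan structure in operator algebras, *Math. Scand.* 45 (1979) 127–138.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[11] D. Ferus, H. Karcher and H.-F. Münzner, Cliffordalgebren und neue isoparametrische Hyperflächen, *Math. Z.* 177 (1981) 479–502.

[12] R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in *Integer and Nonlinear Programming*, J. Abadie (ed.), North-Holland, Amsterdam, 1970, pp. 157–175.

[13] E.H. Fukuda and B.F. Lourenço, Exact augmented Lagrangian functions for nonlinear semidefinite programming, *Comput. Optim. Appl.* 71 (2018) 457–482.

[14] E.H. Fukuda, P.J.S. Silva and M. Fukushima, Differentiable exact penalty functions for nonlinear second-order cone programs, *SIAM J. Optim.* 22 (2012) 1607–1633.

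[15] J. Gao, Quantum union bounds for sequential projective measurements, *Phys. Rev. A* 92 (2015) 052331.

[16] T. Glad and E. Polak, A multiplier method with automatic limitation of penalty growth, *Math. Program.* 17 (1979) 140–155.

[17] L. Han, The differentiable exact penalty function for nonlinear semidefinite programming, *Pac. J. Optim.* 10 (2014) 285–303.

[18] L. Huang, J. Nie, J. Wang and L. Xie, Lagrange multiplier expressions for matrix polynomial optimization and tight relaxations, arXiv:2506.12579, 2025.

[19] A. Nayak, Optimal lower bounds for quantum automata and random access codes, in *Proc. 40th IEEE FOCS*, 1999, pp. 369–376.

[20] D. Ostrev and T. Vidick, Entanglement of approximate quantum strategies in XOR games, *Quantum Inf. Comput.* 18 (2018) 617–631.

[21] P. Patrinos and A. Bemporad, Proximal Newton methods for convex composite optimization, in *Proc. 52nd IEEE CDC*, 2013, pp. 2358–2363.

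[22] F. Permenter and P.A. Parrilo, Dimension reduction for semidefinite programs via Jordan algebras, *Math. Program.* 181 (2020) 51–84.

[23] R.T. Powers and E. Størmer, Free states of the canonical anticommutation relations, *Comm. Math. Phys.* 16 (1970) 1–33.

[24] C.-K. Sim and G. Zhao, A note on treating a second order cone program as a special case of a semidefinite program, *Math. Program.* 102 (2005) 609–613.

[25] W. Slofstra, Lower bounds on the entanglement needed to play XOR non-local games, *J. Math. Phys.* 52 (2011) 102202.

[26] J.A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015) 1–230.

[27] G. Wachsmuth, On LICQ and the uniqueness of Lagrange multipliers, *Oper. Res. Lett.* 41 (2013) 78–80.
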